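\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}{\widetilde{\nabla}}

\begin{document}

\title{On a Short Convergence Proof for an Accelerated Method\\ with Relative Error in Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradients computed in practice are often accurate only up to a relative error. Vasin et al.\ showed that their single-loop method RE-AGM keeps the accelerated rate on $L$-smooth, $\mu$-strongly convex functions when this error is of order $\sqrt{\mu/L}$, and they quantified the loss in the rate for errors up to $1/3$. Their proof builds an estimating sequence and takes seven lemmas. We derive the full result, for the same algorithm and with a slightly better constant, from a single one-step inequality. The argument also covers a range of parameters in which a numerical bound used in the original proof fails. With other stepsizes, the same inequality recovers the best known order of complexity for every error level below one.
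\end{abstract}

\section{Introduction}\label{sec:intro}

Rounding, quantization and the approximate solution of inner problems all tend to perturb a vector in proportion to its size. Momentum carries such perturbations from one iteration to the next, so it is not obvious how much of them an accelerated method can tolerate.

\textbf{Optimization with inexact gradients.} We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)
\end{equation}
for an $L$-smooth and $\mu$-strongly convex $f$ in the model of Polyak~\cite{polyak}, where the gradient at $x$ is known up to an error of norm at most $\alpha\|\nabla f(x)\|$. The main result of Vasin et al.~\cite{source} concerns their Relative Error Accelerated Gradient Method (RE-AGM). For $0\leqslant\tau\leqslant\frac12$ and $\alpha=\frac13(\mu/L)^{1/2-\tau}$, it gives linear convergence with factor $1-\frac{1}{10\sqrt2}(\mu/L)^{1/2+\tau}$. This paper gives a short proof of that result. The separate results of~\cite{source} on saddle point problems and nonlinear equations are not treated here.

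\textbf{Related works on optimization.} Accelerated rates for small $\alpha$ were obtained in~\cite{gannot,vasin23} and, by restarts, in~\cite{kornilov}. The analysis of RE-AGM in~\cite{source} adapts the estimating sequences of Nesterov~\cite{nesterov}. It constructs quadratic minorants from inexact gradients, averages them, and follows the minimal values of the averages by induction.

Later works allow an additional absolute error~\cite{composite,adaptive,longtails}. Vasin, Tyurin and Gasnikov~\cite{adaptive} use these minimal values in a backtracking test and, with different parameters, retain acceleration up to $\alpha\lesssim(\mu/L)^{1/4}$. Tyurin et al.~\cite{longtails} obtain a guarantee of this kind for all $\alpha<1$, verified in Lean. Their result concerns another method, and we have not compared our argument with the Lean code. A lower bound and an account of the remaining gap are given in~\cite{lower}.

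Several of our ingredients are known. A potential that adds a squared distance to the objective gap is standard for exact gradients~\cite{bansal,wilson}. Inequality~\eqref{eq:descent} is the usual descent estimate for biased gradients, see, e.g.,~\cite{stich}. The idea of spending half of the strong convexity on the error appears in~\cite{devolder,source}.

\textbf{Contributions.} \underline{Proof.} We group the gradient error with the two points that the method averages and apply a weighted Cauchy--Schwarz inequality to these three vectors. This one step contracts the distance term and absorbs the error. No estimating functions, bound on the angle between the exact and inexact gradients, or case distinction in $\alpha$ are needed, and no outside result is invoked. \underline{Statement.} Both convergence theorems for RE-AGM follow at once, with $14$ in place of $10\sqrt2$. This also closes a small gap in the original derivation of the constant (Remark~\ref{rem:gap}).

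\textbf{Paper organization.} Section~\ref{sec:min} states the assumptions, the algorithm and the results. Appendix~\ref{app} contains the complete proofs.

\section{Minimization problems}\label{sec:min}

Throughout, $\|\cdot\|$ is the Euclidean norm. The two assumptions are those of~\cite{source}.

\begin{assumption}\label{as:f}
The function $f$ is differentiable and, for some $0<\mu\leqslant L$ and all $x,y\in\R^d$,
\[
\frac\mu2\|y-x\|^2\leqslant f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leqslant\frac L2\|y-x\|^2 .
\]
\end{assumption}

\begin{assumption}[Relative noise]\label{as:noise}
For some $\alpha\in[0,1)$ and all $x\in\R^d$, the available vector $\tn f(x)$ satisfies
\[
\|\tn f(x)-\nabla f(x)\|\leqslant\alpha\|\nabla f(x)\| .
\]
\end{assumption}

Let $x^*$ be the solution of~\eqref{eq:problem}, $f^*=f(x^*)$ and $R=\|x^0-x^*\|$. For a weight $a\in(0,1)$ and a stepsize $h>0$, consider the iteration that starts from $u^0=x^0$ and sets
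\begin{equation}\label{eq:iter}
\begin{gathered}
y^k=\frac{au^k+x^k}{1+a},\qquad x^{k+1}=y^k-h\tn f(y^k),\\
u^{k+1}=(1-a)u^k+ay^k-\frac{2a}{\mu}\tn f(y^k).
\end{gathered}
\end{equation}
The theorems of~\cite{source} run RE-AGM with parameters $(L,\frac\mu2,x^0,\alpha)$. Algorithm~\ref{alg} is exactly this call, with $\frac\mu2$ substituted and the constant sequence $a_k$ denoted by $a$.

\begin{algorithm}[ht]
\caption{RE-AGM~\cite{source} with parameters $(L,\frac\mu2,x^0,\alpha)$.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Set} $h=\frac1L\left(\frac{1-\alpha}{1+\alpha}\right)^{3/2}$, \ $q=\frac{\mu}{2L}\frac{(1-\alpha)^3}{1+\alpha}$, \ $u^0=x^0$.
\STATE \textbf{Set} $a$ to the largest root of $(1-2\alpha)a^2+(4\alpha+2\alpha^2)a=q$.
\FOR{$k=0,\dots,N-1$}
\STATE Compute $y^k$, $x^{k+1}$, $u^{k+1}$ by~\eqref{eq:iter}.
\ENDFOR
\STATE \textbf{Output:} $x^N$.
\end{algorithmic}
\end{algorithm}

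\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:f} and~\ref{as:noise} are satisfied and that $\alpha\leqslant\frac13\left(\frac\mu L\right)^{\frac12-\tau}$ for some $0\leqslant\tau\leqslant\frac12$. Then, for every $N\geqslant0$, the output of Algorithm~\ref{alg} satisfies
\[
f(x^N)-f^*\leqslant LR^2\left(1-\frac1{14}\left(\frac\mu L\right)^{\frac12+\tau}\right)^N .
\]
\end{theorem}

The proof is in Appendix~\ref{app}. The next two remarks relate the theorem to the original statements.

\begin{remark}
Since $14<10\sqrt2$, Theorem~\ref{th:main} contains both theorems of~\cite[Section~2]{source}. Equality in the condition on $\alpha$ gives the tradeoff quoted in Section~\ref{sec:intro}. The choice $\tau=0$ gives the factor $1-\frac1{10\sqrt2}\sqrt{\mu/L}$ for all $\alpha\leqslant\frac13\sqrt{\mu/L}$, which includes the range $\alpha<\frac{\sqrt2-1}{18\sqrt2}\sqrt{\mu/L}$ of the other theorem.
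\end{remark}

\begin{remark}\label{rem:gap}
The proof in~\cite{source} establishes the factor $1-a$ and then uses $a\geqslant\frac1{10\sqrt2}(\mu/L)^{1/2+\tau}$. This last bound can fail by a small margin. For $\mu=L$ and $\alpha=\frac13$, the equation for $a$ is $3a^2+14a=1$, so
\[
a=0.0703\ldots<0.0707\ldots=\frac1{10\sqrt2}.
\]
By continuity, the failure persists for $\mu/L$ close to $1$. We therefore prove the smaller factor $(1-a)/(1+\delta)$ with $\delta=\alpha a/2$.
\end{remark}

The same argument applies to other choices of $a$ and $h$. The order of complexity below is due to~\cite{adaptive} for $\alpha\leqslant\frac13$ and to~\cite{longtails} for $\alpha<1$. We include it because it takes only one more line.

\begin{theorem}\label{th:all}
Suppose that Assumptions~\ref{as:f} and~\ref{as:noise} are satisfied, and put $K=\frac{6L}{(1-\alpha^2)\mu}$. Then iteration~\eqref{eq:iter} with $h=1/L$ and $a=1/(\sqrt K+\alpha^2K)$ satisfies
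\[
f(x^N)-f^*\leqslant LR^2\left(1-\frac1{\sqrt K+\alpha^2K}\right)^N .
\]
\end{theorem}

\appendix
\section{Missing Proofs for Section~\ref{sec:min}}\label{app}

\begin{lemma}\label{lem}
Suppose that Assumptions~\ref{as:f} and~\ref{as:noise} are satisfied. Let $0<a<1$, $0<h\leqslant1/L$ and $0\leqslant\delta\leqslant a/6$ be such that
\begin{equation}\label{eq:cond}
(1+2\alpha)a^2+3\alpha^2a+\frac\delta2\leqslant\frac{\mu h}{2}(1-\alpha^2).
\end{equation}
For the iterates~\eqref{eq:iter}, define
\[
V_k=(1+\delta)\bigl(f(x^k)-f^*\bigr)+\frac\mu4\|u^k-x^*\|^2,\qquad \theta=\frac{1-a}{1+\delta}.
\]
Then $V_{k+1}\leqslant\theta V_k$ for all $k$, and $f(x^N)-f^*\leqslant LR^2\theta^N$.
\end{lemma}

\begin{proof}
The second claim follows from the first, because $f(x^N)-f^*\leqslant V_N$ and $V_0\leqslant\left(\frac76\cdot\frac L2+\frac\mu4\right)R^2\leqslant LR^2$.

For the first claim, translate so that $x^*=0$ and $f^*=0$. Multiplying $f$ and $\tn f$ by $2/\mu$ and $h$ by $\mu/2$ preserves the iterates and the products $\mu h$ and $Lh$, so we may also assume $\mu=2$. Drop the index $k$, mark the next iterates by $+$, and write
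\[
g=\nabla f(y),\qquad e=\tn f(y)-g,\qquad w=(1-a)u+ay .
\]
Then $\|e\|\leqslant\alpha\|g\|$, and~\eqref{eq:iter} reads
\[
y-x=a(u-y),\qquad x^+=y-h(g+e),\qquad u^+=(w-ae)-ag .
\]

\emph{Smoothness.} Since $Lh\leqslant1$,
\begin{equation}\label{eq:descent}
\begin{aligned}
f(x^+)-f(y)&\leqslant-h\langle g,g+e\rangle+\frac h2\|g+e\|^2\\
&=-\frac h2\bigl(\|g\|^2-\|e\|^2\bigr)\leqslant-\frac h2(1-\alpha^2)\|g\|^2 .
\end{aligned}
\end{equation}

\emph{Convexity.} Comparing $y$ with $x$ and with $x^*=0$ gives
\[
f(y)\leqslant f(x)+a\langle g,u-y\rangle,\qquad
f(y)\leqslant\langle g,y\rangle-\|y\|^2\leqslant\frac14\|g\|^2 .
\]
Add these three upper bounds on $f(y)$ with weights $1-a$, $a$ and $\delta$. As $(1-a)(u-y)+y=w$, the result is
\begin{equation}\label{eq:convex}
(1+\delta)f(y)\leqslant(1-a)f(x)+a\langle g,w\rangle-a\|y\|^2+\frac\delta4\|g\|^2 .
\end{equation}

\emph{Distance.} By Cauchy--Schwarz, $\|\sum v_i\|^2\leqslant\sum\|v_i\|^2/p_i$ for positive weights with $\sum p_i\leqslant1$. Apply this to $w-ae=(1-a)u+ay-ae$ with the weights $(1-a)(1+\delta)$, $\frac a2$ and $\frac a3$, whose sum is at most $1+\delta-\frac a6\leqslant1$. We obtain
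\[
\|w-ae\|^2\leqslant\theta\|u\|^2+2a\|y\|^2+3a\|e\|^2 ,
\]
and hence
\begin{equation}\label{eq:dist}
\begin{aligned}
\frac12\|u^+\|^2&=\frac12\|w-ae\|^2-a\langle g,w\rangle+a^2\langle g,e\rangle+\frac{a^2}2\|g\|^2\\
&\leqslant\frac\theta2\|u\|^2+a\|y\|^2-a\langle g,w\rangle+\frac{(1+2\alpha)a^2+3\alpha^2a}{2}\|g\|^2 .
\end{aligned}
\end{equation}

Now add \eqref{eq:convex}, \eqref{eq:dist} and $1+\delta$ times~\eqref{eq:descent}. The terms with $f(y)$, $\langle g,w\rangle$ and $\|y\|^2$ cancel. The coefficient of $\frac12\|g\|^2$ is
\[
(1+2\alpha)a^2+3\alpha^2a+\frac\delta2-(1+\delta)h(1-\alpha^2),
\]
which is nonpositive by~\eqref{eq:cond}. Thus $V_{k+1}\leqslant(1-a)f(x)+\frac\theta2\|u\|^2=\theta V_k$.
\end{proof}

It remains to substitute the parameters.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $\alpha\leqslant\frac13$ and $\left(\frac{1-\alpha}{1+\alpha}\right)^2\leqslant Lh\leqslant1$, so
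\[
\frac{\mu}{9L}\leqslant q\leqslant\frac{\mu h}{2}(1-\alpha^2)\leqslant\frac12 .
\]
The left side of the equation defining $a$ vanishes at $0$, increases on $[0,\infty)$, and is at least $\frac9{16}>q$ at $\frac34$. Hence $0<a<\frac34$. Take $\delta=\alpha a/2\leqslant a/6$. Condition~\eqref{eq:cond} holds because
\[
q-\left((1+2\alpha)a^2+3\alpha^2a+\frac\delta2\right)=\alpha a\left(4-4a-\alpha-\frac14\right)\geqslant0 .
\]
So Lemma~\ref{lem} applies, and we only need to bound $\theta$.

Put $r=a+\delta$ and $t=(\mu/L)^{1/2+\tau}$, so that $t\leqslant1$, $t^2\leqslant\frac\mu L$ and $\alpha t\leqslant\frac{\mu}{3L}$. If $r<t/13$, then
\[
q=(1-2\alpha)a^2+4\alpha r\leqslant r^2+4\alpha r\leqslant\left(\frac1{169}+\frac4{39}\right)\frac\mu L=\frac{55}{507}\,\frac\mu L<\frac{\mu}{9L},
\]
a contradiction. Therefore $r\geqslant t/13$. Since $(1-a)(1+r)\leqslant1+\delta$, we conclude that
\[
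\theta\leqslant\frac1{1+r}\leqslant1-\frac{t}{13+t}\leqslant1-\frac t{14}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Here $a\leqslant1/\sqrt K<1$, and Lemma~\ref{lem} applies with $\delta=0$ because
\[
(1+2\alpha)a^2+3\alpha^2a\leqslant3a\left(\frac1{\sqrt K}+\alpha^2\right)=\frac3K=\frac{\mu h}2(1-\alpha^2).\qedhere
\]
\end{proof}

\end{document}
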